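# A large-deviation law for the cost of steering a smart active particle in periodic incompressible flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a self-steering microswimmer dissipate to maintain a prescribed steady state in a flow? We answer this question, up to constant factors and at large Péclet number Pe, for a spherical swimmer in a steady, periodic, incompressible planar flow, allowing arbitrary smooth steering torques. We assume two non-degeneracy conditions, which hold if the flow is slower than the swimmer and its vorticity has only simple zeros. The minimal entropy production of steering is then comparable to $\nu$ times the large-deviation rate at which an *unsteered* swimmer with diffusivity $\nu=\mathrm{Pe}^{-1/2}$ produces that state by chance. The comparison holds in both directions, up to an additive $O(\mathrm{Pe}^{-1})$ and a controlled error in the state. As a consequence, every invariant measure of the noiseless, unsteered motion can be approached at cost $O(\mathrm{Pe}^{-1/2})$. Along a simple hyperbolic periodic trajectory of that motion, the Pareto front has order $1/(\mathrm{Pe}\,\sigma^2)+\mathrm{Pe}^{-1/2}$ for mean squared errors $\sigma^2$, in position and heading, between orders $1/\mathrm{Pe}$ and $1/\ln\mathrm{Pe}$. The inverse-variance tradeoff thus gives way to a plateau.

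## 1. Introduction

A microswimmer that holds a course must keep correcting for noise and for the motion of the surrounding fluid. These corrections consume energy in addition to that spent on propulsion. A basic question for smart active matter is how small this extra cost can be, and which properties of the flow determine it.

Cocconi, Mahault and Piro [1] formulated the question within stochastic thermodynamics. For weak alignment, and to leading order in gradients, they found that the entropy production of steering is inversely proportional to the variance around a target in still fluid. They also studied particular flows, leaving open the strong-alignment regime and the effect of flow-induced rotation. Later work added an explicit sensor [2] and optimised localisation against a uniform one-dimensional flow [3].

General lower bounds on the cost of control come from information flow [4,5], and most recently from the rate at which the uncontrolled dynamics increases entropy [6]. Incompressible advection conserves entropy, so these bounds, applied to the swimmer's position, do not detect it. Data-rate theorems do detect instability [7], but they concern channel capacity rather than heat.

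Here we prove matching upper and lower bounds on the dissipation, at large Pe, for periodic incompressible flows that satisfy two non-degeneracy conditions. No assumption of integrability, ergodicity or hyperbolicity is needed. Up to constants and the errors specified in Theorem 1, optimising over all policies reduces to a linear problem about an unsteered swimmer whose diffusivity is $\mathrm{Pe}^{-1/2}$ instead of $\mathrm{Pe}^{-1}$. The main difficulty is that the swimmer acts only on its heading, while it pays for information about its position. We overcome this by showing that the flow transfers both control and regularity between the two, uniformly in the noise strength.

Section 2 defines the model and Section 3 presents the general law. Sections 4 and 5 apply it to invariant targets and to target paths, and Section 6 discusses its scope. The technical proofs are given in the appendices.

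## 2. Model setup

### 2.1. Self-steering in a flow

Consider a swimmer with speed $w$ and translational and rotational diffusivities $D_t$ and $D_\theta$. As in [1], we use $w/D_\theta$ and $1/D_\theta$ as units of length and time, and set $\mathrm{Pe}=w^2/(D_tD_\theta)$. With $D=1/\mathrm{Pe}$, the dynamics is

$$
\dot r=\hat u(\theta)+v(r)+\sqrt{2D}\,\xi_r,\qquad 
\dot\theta=\Omega(r)+\Gamma(r,\theta)+\sqrt2\,\xi_\theta . \tag{1}
$$

Here $\hat u=(\cos\theta,\sin\theta)$, and the $\xi$ are independent unit white noises. The flow $v$ is smooth, periodic and incompressible. It rotates a sphere at the rate $\Omega=\frac12\nabla\times v$, although any smooth periodic $\Omega(r)$ is allowed below. We let $\mathrm{Pe}\to\infty$ with $v$ and $\Omega$ fixed.

The state $z=(r,\theta)$ lies on a flat three-dimensional torus $M$. The vector field

$$X=(\hat u+v,\ \Omega)$$

is divergence-free. We call its flow $\Phi_t$ the *free motion*.

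A *policy* is any smooth function $\Gamma$ on $M$, and a *density* is a smooth positive probability density on $M$. The steady state of a policy is the unique density $P$ satisfying

$$
X\cdot\nabla P+\partial_\theta j=D\Delta_rP,\qquad j=\Gamma P-\partial_\theta P. \tag{2}
$$

For a density $\mu$, we define the Fisher informations $F_i(\mu)=\langle(\partial_i\ln\mu)^2\rangle_\mu$, $F_r=F_x+F_y$ and $F=F_r+F_\theta$.

**Entropy production.** The contribution of steering is

$$\dot S_{\rm c}=\int\Gamma j=\langle\Gamma^2+\partial_\theta\Gamma\rangle_P .$$

For $\Gamma=-\tilde\kappa\sin(\theta-\theta^*)$ this is the expression in [1]. Multiplying (2) by $\ln P$ and integrating gives $\int j\,\partial_\theta\ln P=DF_r(P)$. Hence

$$
\dot S_{\rm c}=\int\frac{j^2}{P}+DF_r(P). \tag{3}
$$

This is the entropy balance of a bipartite system [4], and its last term is the information flow.

Internal memory cannot lower this cost. Suppose that $\Gamma$ also depends on periodic internal variables with overdamped Langevin dynamics, as in [2]. The entropy production of the heading and these variables is then (3) for the joint law, plus non-negative terms. By convexity, integrating out the internal variables does not increase (3), and the marginals of $P$ and $j$ solve (2) for a memoryless policy. All our lower bounds therefore cover such controllers.

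### 2.2. The unsteered reference swimmer

Let $L_\nu=X\cdot\nabla+\nu\Delta$ generate the free motion with diffusivity $\nu$ in all three coordinates. Its occupation measure over a long time $T$ is close to $\mu$ with probability about $e^{-T\mathcal I_\nu(\mu)}$, where

$$
\mathcal I_\nu(\mu)=\sup_{g\in C^\infty(M)}\big\langle-L_\nu g-\nu|\nabla g|^2\big\rangle_\mu \tag{4}
$$

is the Donsker–Varadhan rate. For continuous $U$, the principal eigenvalue of $-L_\nu+U$ equals $\inf_\mu[\mathcal I_\nu(\mu)+\langle U\rangle_\mu]$ [8].

We say that a smooth vector field $Y$ *balances* $\mu$ if $\nabla\cdot[(X+Y)\mu]=0$. We will use the standard representation

$$
4\nu\,\mathcal I_\nu(\mu)=\min_{Y\text{ balances }\mu}\langle|Y|^2\rangle_\mu+\nu^2F(\mu). \tag{5}
$$

To check it, write the average in (4) as $\langle(Y+\nu\nabla\ln\mu)\cdot\nabla g-\nu|\nabla g|^2\rangle_\mu$. Its supremum is at most $\langle|Y+\nu\nabla\ln\mu|^2\rangle_\mu/4\nu$. Equality holds when $Y+\nu\nabla\ln\mu$ is a gradient, which can be arranged by solving a Poisson equation. The cross term $\langle Y\cdot\nabla\ln\mu\rangle_\mu$ vanishes because $\nabla\cdot X=0$.

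### 2.3. Accuracy and non-degeneracy

A *target* is a non-empty closed set $K\subset M$, and $d_K$ is the distance to it. The error of a state and the Pareto front are

$$
\sigma_K(\mu)=\langle d_K^2\rangle_\mu^{1/2},\qquad 
\mathcal S_K(\sigma)=\inf\{\dot S_{\rm c}:\ \sigma_K(P)\le\sigma\}.
$$

If $K$ places no constraint on the heading, $\sigma_K^2$ is the positional variance used in [1]. We compare two states through

$$
\mathsf d(P,\mu)=\sup_{\phi\ 1\text{-Lipschitz}}\big|\langle\phi\rangle_P-\langle\phi\rangle_\mu\big|+\sup_K\big|\sigma_K(P)-\sigma_K(\mu)\big| .
$$

This distance controls all Lipschitz observables, such as the mean velocity, and the errors for all targets at once.

With $\hat u_\perp=\partial_\theta\hat u$, our two conditions on the flow are as follows.

* **(H$_r$)** No free trajectory remains for all time in the set $\{\Omega=0,\ \nabla\Omega=0\}$.
* **(H$_\theta$)** No free trajectory remains for all time in the set $\{1+\hat u\cdot v=0,\ \ \Omega+\hat u\cdot(\hat u_\perp\cdot\nabla)v=0\}$.

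The first holds if $\nabla\Omega\neq0$ wherever $\Omega=0$. The second holds if $|v|<1$, and it can also hold for faster flows.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $X$. The symbol $\asymp$ denotes two-sided bounds with such constants.

## 3. The cost of steering as a large-deviation rate

**Theorem 1.** *Let $\nu=\mathrm{Pe}^{-1/2}$, with $\mathrm{Pe}$ larger than a constant depending only on $X$.*

*(a) Assume* (H$_r$). *For every policy there is a density $\mu$ such that*

$$\nu\,\mathcal I_\nu(\mu)+\mathsf d(P,\mu)^2\le C\,\big(\dot S_{\rm c}+\mathrm{Pe}^{-1}\big).$$

*(b) Assume* (H$_\theta$). *For every density $\mu$ there is a policy such that*

$$\dot S_{\rm c}+\mathsf d(P,\mu)^2\le C\,\big(\nu\,\mathcal I_\nu(\mu)+\mathrm{Pe}^{-1}\big).$$

Comparing (3) with (5) suggests the choice $\nu^2=D$. Neither functional dominates the other, however. Equation (5) allows control in every direction, and it also charges for Fisher information in every direction. The following proposition removes both differences.

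Let $B$ be one of the two groups of coordinates, $r$ or $\theta$, and let $\Pi$ be the orthogonal projection onto it. Given $0<\eta\le1$, put $a_i=1$ for $i\in B$ and $a_i=\eta$ otherwise. Write $a=\operatorname{diag}(a_i)$ and $\mathcal A=\sum_ia_i\partial_i^2$.

**Proposition 2.** *Assume* (H$_B$). *There is $\nu_0>0$, depending only on $X$, such that the following holds for all $0<\nu\le\nu_0$ and $0<\eta\le1$. Let $Y$ balance a density $\mu$, and set*

$$E=\langle|Y|^2\rangle_\mu+\nu^2\sum_ia_iF_i(\mu)+\nu^2 .$$

*Then there is a smooth drift $b=\Pi b$ for which the stationary density $P$ of the generator $(X+b)\cdot\nabla+\nu\mathcal A$ satisfies*

$$\langle|b|^2\rangle_P+\nu^2F(P)+\mathsf d(P,\mu)^2\le CE .$$

The proof is in Appendix A. The two parts of the theorem come from the two choices of $B$.

*Proof of Theorem 1.* (a) By (2), the field $Y=(-D\nabla_r\ln P,\ j/P)$ balances the steady state $P$. By (3), $\langle|Y|^2\rangle_P\le\dot S_{\rm c}$. Apply Proposition 2 to this pair, with $B=r$ and with $\eta$ so small that $\eta F_\theta(P)\le1$. Then $E\le2\dot S_{\rm c}+2D$.

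Call the resulting stationary density $\mu$. It is balanced by $b-\nu a\nabla\ln\mu$, so (5) gives

$$4\nu\,\mathcal I_\nu(\mu)\le2\langle|b|^2\rangle_\mu+3\nu^2F(\mu)\le CE .$$

The bound on $\mathsf d$ is part of the proposition.

(b) For later use we allow any $\nu\in[D,\nu_0]$. Apply Proposition 2 with $B=\theta$, $\eta=D/\nu$ and the minimising $Y$ in (5). The resulting density $P$ solves (2) for the policy

$$\Gamma=b+(1-\nu)\,\partial_\theta\ln P,$$

whose current is $j=bP-\nu\partial_\theta P$. By (3), $\dot S_{\rm c}\le2\langle b^2\rangle_P+(2\nu^2+D)F(P)$. Therefore

$$
\dot S_{\rm c}\le C\Big(1+\frac D{\nu^2}\Big)\big(\nu\,\mathcal I_\nu(\mu)+\nu^2\big),\qquad 
\mathsf d(P,\mu)^2\le C\big(\nu\,\mathcal I_\nu(\mu)+\nu^2\big). \tag{6}
$$

Taking $\nu=\sqrt D$ completes the proof. ∎

The theorem determines the order of the weighted cost that was minimised numerically, in still fluid, in [1].

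**Corollary 3.** *Assume both conditions, and let $\nu=\mathrm{Pe}^{-1/2}$ with $\mathrm{Pe}$ large. Let $\Lambda_K(\alpha)$ be the principal eigenvalue of $-\nu^2\Delta-\nu X\cdot\nabla+\alpha d_K^2$. Uniformly over all targets $K$ and weights $0\le\alpha\le1$,*

$$\inf_\Gamma\big[\dot S_{\rm c}+\alpha\,\sigma_K^2(P)\big]+\mathrm{Pe}^{-1}\ \asymp\ \Lambda_K(\alpha)+\mathrm{Pe}^{-1}.$$

*Proof.* We have $\Lambda_K(\alpha)=\inf_\mu[\nu\mathcal I_\nu(\mu)+\alpha\sigma_K^2(\mu)]$. Apply Theorem 1, using $\sigma_K^2(P)\le2\sigma_K^2(\mu)+2\mathsf d(P,\mu)^2$ and the same inequality with $P$ and $\mu$ exchanged. ∎

## 4. Localisation at an invariant target

Throughout Sections 4 and 5, we assume both (H$_r$) and (H$_\theta$) and take Pe large.

### 4.1. Which states are cheap?

**Corollary 4.** *Let $m$ be a probability measure on $M$, and let $\mathrm{Pe}\to\infty$.*

*(i) Steady states can converge weakly to $m$ with $\dot S_{\rm c}\to0$ if and only if $m$ is invariant under the free motion. In that case one can achieve $\dot S_{\rm c}+\mathsf d(P,m)^2\le C\,\mathrm{Pe}^{-1/2}$.*

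*(ii) They can converge to $m$ with $\dot S_{\rm c}=O(\mathrm{Pe}^{-1})$ if and only if $m$ is invariant and $m=\psi^2dz$ with $\psi\in H^1(M)$.*

*Proof.* The balancing field in the proof of Theorem 1(a) gives $|\langle X\cdot\nabla g\rangle_P|\le\|\nabla g\|_\infty\dot S_{\rm c}^{1/2}$ for smooth $g$. Limits at vanishing cost are therefore invariant.

Conversely, let $m$ be invariant. Let $m_\ell$ be the law of $z+\ell\zeta$, where $z\sim m$ and $\zeta$ is an independent standard Gaussian. It is balanced by $Y(z')=\mathbb E[X(z)-X(z')\mid z+\ell\zeta=z']$, so

$$
\nu\,\mathcal I_\nu(m_\ell)\le C\ell^2+\nu^2F(m_\ell),\qquad F(m_\ell)\le3\ell^{-2},\qquad \mathsf d(m_\ell,m)\le C\ell. \tag{7}
$$

Theorem 1(b) with $\ell^2=\nu$ proves (i).

If $m=\psi^2dz$, convexity gives $F(m_\ell)\le4\int|\nabla\psi|^2$, and the choice $\ell=\nu$ yields cost $O(\nu^2)$. Finally, if $\dot S_{\rm c}=O(\nu^2)$, Theorem 1(a) and (5) give densities $\mu\to m$ with $\sqrt\mu$ bounded in $H^1$. Rellich's theorem then shows that $m$ has the stated form. ∎

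Part (ii) parallels the first-integral criterion of Berestycki, Hamel and Nadirashvili for eigenvalues under strong drift [9].

### 4.2. Unstable and chaotic targets

Let $K$ be a compact uniformly hyperbolic invariant set of the free motion, without rest points. Examples are a saddle-type periodic trajectory and a chaotic saddle. Define

$$\gamma_K=\inf_m\,[\lambda(m)-h(m)],$$

where $m$ ranges over invariant probability measures on $K$, $\lambda$ is the mean positive Lyapunov exponent, and $h$ is the Kolmogorov–Sinai entropy. For a basic set, $\gamma_K$ is the escape rate [10]. Its discrete-time analogue is a lower bound on the data rate needed for stabilisation [7].

Kifer [11] related this quantity to the small-noise limit of principal eigenvalues. We need the following local variant, for which we claim no novelty. It is proved in Appendix B.

**Lemma 5.** *For every $\varepsilon>0$ there is $\beta>0$, depending also on $K$, such that for all small $\nu$:*

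*(i) every density satisfies $\mathcal I_\nu(\mu)\ge\gamma_K-\varepsilon-\beta\ln(1/\nu)\,\sigma_K^2(\mu)$;*

*(ii) some density satisfies $\mathcal I_\nu(\mu)\le\gamma_K+\varepsilon$ and $\sigma_K^2(\mu)\le\beta\nu$.*

**Theorem 6.** *Let $K$ be such a hyperbolic set, and let $\mathrm{Pe}\to\infty$ with $\mathrm{Pe}^{-1/2}\ll\sigma^2\ll1/\ln\mathrm{Pe}$. Then, with $c$ and $C$ independent of $K$,*

$$c\,\gamma_K-o(1)\ \le\ \mathrm{Pe}^{1/2}\,\mathcal S_K(\sigma)\ \le\ C\,\gamma_K+o(1).$$

*Proof.* Lemma 5(ii) and Theorem 1(b) give a policy with $\dot S_{\rm c}\le C\nu(\gamma_K+\varepsilon+\nu)$ and $\sigma_K^2(P)=O(\nu)\ll\sigma^2$.

For the lower bound it therefore suffices to consider policies with $\dot S_{\rm c}=O(\nu)$. The density in Theorem 1(a) then has $\sigma_K^2(\mu)\le2\sigma^2+O(\nu)$. Lemma 5(i) gives $C(\dot S_{\rm c}+\nu^2)\ge\nu(\gamma_K-\varepsilon-o(1))$. Now let $\varepsilon\to0$. ∎

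Reading $\gamma_K$ as a data rate, one might expect from Landauer's principle a dissipation of order $\gamma_K$. The true minimum is smaller by a factor of order $\mathrm{Pe}^{1/2}$. This is consistent with the second law, which involves only the information flow in (3).

## 5. Motion along a target path

### 5.1. The Pareto front

Let $K$ be a periodic free trajectory whose spatial projection is a smooth embedded closed curve. The error $\sigma_K$ now includes the heading, which specifies the direction of travel. Constants in this section may depend on $K$.

**Theorem 7.** *For $C/\mathrm{Pe}\le\sigma^2\le c$,*

$$
\frac{c}{\mathrm{Pe}\,\sigma^2}\le\mathcal S_K(\sigma)\le C\Big(\frac1{\mathrm{Pe}\,\sigma^2}+\mathrm{Pe}^{-1/2}\Big). \tag{8}
$$

*If $K$ is hyperbolic, then in the same range*

$$
\mathcal S_K(\sigma)\ge c\,\min\big\{\mathrm{Pe}^{-1/2},\ \mathrm{Pe}^{-1}e^{c/\sigma^2}\big\}. \tag{9}
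$$

*In particular, for a hyperbolic path and $C/\mathrm{Pe}\le\sigma^2\le c/\ln\mathrm{Pe}$,*

$$
\mathcal S_K(\sigma)\asymp\frac1{\mathrm{Pe}\,\sigma^2}+\mathrm{Pe}^{-1/2}. \tag{10}
$$

*Proof.* Let $d\le d_K$ be the spatial distance to the curve. Choose a smooth spatial field $\chi$ equal to $\nabla d^2/2$ near the curve, so that $|\chi|\le Cd$ and $\nabla\cdot\chi\ge1-Cd$ everywhere. Integration by parts gives $1-C\sigma\le C\sigma F_r(P)^{1/2}$. With (3), this proves the lower bound in (8).

For the upper bound, let $m$ be the invariant measure on $K$ and insert $\mu=m_{\sqrt\nu}$ in (6). By (7), we obtain $\dot S_{\rm c}\le C(\nu+D/\nu)$ and $\sigma_K^2(P)\le C\nu$. Take $\nu=\min\{\sigma^2/C,\sqrt D\}$, which is at least $D$.

For (9), set $\nu=\sqrt D$. Since $\mathcal S_K$ is non-increasing, we may assume $\sigma^2\ge\nu$. We may also assume $\dot S_{\rm c}\le\nu$. The density in Theorem 1(a) then has $\sigma_K^2(\mu)\le C\sigma^2$.

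Put $\nu'=\max\{\nu,e^{-c/\sigma^2}\}$ with $c$ small. For small $\sigma$, Lemma 5(i) gives $\mathcal I_{\nu'}(\mu)\ge\gamma_K/2$. Here $\gamma_K>0$, because a periodic orbit has zero entropy. By (5), $\mathcal I_\nu\ge(\nu/\nu')\mathcal I_{\nu'}$, and hence

$$C(\dot S_{\rm c}+D)\ge\frac{\gamma_KD}{2\nu'} .$$

As $\nu'$ is small, the term $CD$ can be absorbed, which proves (9). Equations (8) and (9) imply (10). ∎

### 5.2. Swimming with and against a jet

Take $v=(v_0\cos y,0)$ with $0<v_0<1$, so that $\Omega=\frac{v_0}{2}\sin y$. Both conditions hold. As in Poiseuille flow [12], the transverse free motion is Hamiltonian. It conserves

$$H=\cos\theta-\tfrac{v_0}2\cos y .$$

Consider the two directions of travel along the centreline $y=0$.

The upstream path, $\theta=\pi$, is the non-degenerate minimum of $H$. The density $\mu\propto e^{-H/\ell^2}$ is balanced by $Y=0$, and it has $F(\mu)\le C\ell^{-2}$ and $\sigma_K(\mu)\le C\ell$. Use Theorem 1(b) with $\ell=c\sigma$ when $\sigma^2\ge C\sqrt D$, and use (8) otherwise. This gives

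$$\mathcal S_{\rm up}(\sigma)\asymp\frac1{\mathrm{Pe}\,\sigma^2}\qquad(C/\mathrm{Pe}\le\sigma^2\le c).$$

The downstream path, $\theta=0$, is the fastest route along the jet. It is hyperbolic, with exponent $\sqrt{v_0/2}$, and so obeys (10). At $\sigma^2=c/\ln\mathrm{Pe}$, steering downstream is therefore more costly than steering upstream by a factor of order $\mathrm{Pe}^{1/2}/\ln\mathrm{Pe}$.

This example also shows that the exponential in (9), and hence the logarithm in the range of (10), cannot be removed. For the downstream path, take the invariant density $\mu\propto e^{-(H-H_*)^2/\ell^2}$ with $H_*=1-v_0/2$. In the $(y,\theta)$ torus, the only critical point at level $H_*$ is the target saddle. The density of states therefore diverges logarithmically at $H_*$, while its version weighted by $d_K^2$ stays bounded there. Thus $\sigma_K^2(\mu)\le C/\ln(1/\ell)$ and $F(\mu)\le C\ell^{-2}$. Choose $\ell=e^{-C/\sigma^2}$, and apply Theorem 1(b) if $\ell^2\ge\sqrt D$ and (8) otherwise. The result is

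$$\mathcal S_{\rm down}(\sigma)\le C\,\mathrm{Pe}^{-1}e^{C/\sigma^2}.$$

## 6. Discussion and conclusion

For the flows considered here, the cost of maintaining a state is set by how unlikely that state is for an unsteered swimmer with diffusivity $\mathrm{Pe}^{-1/2}$. This one law accounts for costs of order one, $\mathrm{Pe}^{-1/2}$ and $\mathrm{Pe}^{-1}$. It also shows where the inverse-variance tradeoff ends. On a hyperbolic path, relaxing $\sigma^2$ from order $\mathrm{Pe}^{-1/2}$ to order $1/\ln\mathrm{Pe}$ saves no more than a constant factor.

Some condition like (H$_r$) is necessary, and Theorem 1(a) does not cover the rotation-free model of [1]. Indeed, for $v=\Omega=0$ the policy $\Gamma=-\kappa\sin\theta$ concentrates the heading arbitrarily well at zero cost. This would contradict the conclusion of Theorem 1(a), since densities with bounded Fisher information cannot concentrate on $\{\theta=0\}$. Theorem 1(b) does apply to that model when $|v|<1$.

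The proof of Theorem 1 uses only a divergence-free field on a flat torus, a splitting of the coordinates, and inequality (A1) below. It therefore extends to other regulators with this structure. We have not determined the best constants, and our upper bounds allow the torque to depend on the exact state. Elongated swimmers, whose free motion does not preserve volume, remain to be treated.

## Appendix A. Proof of Proposition 2

We construct the drift from an ergodic control problem with a small potential, and then remove the potential by duality. The twisted gradient norms in A.2 and A.3 follow the idea of hypocoercivity [13]. Section A.4 uses sup-convolution [14].

All constants are independent of $\nu$, $\eta$ and the parameters $\delta,\epsilon$ introduced below. We first choose $\nu_0$ and $\delta\le1$ small, and then $\epsilon\le\delta$. These choices depend only on $X$, and are regarded as fixed in the last step of A.5.

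### A.1. Two quadratic forms

Let $X'$ be the Jacobian of $X$. Let $\mathsf H$ denote the derivative along solutions of

$$\dot z=X(z),\qquad\dot p=-X'(z)^{\mathsf T}p,$$

and put $N(z,p)=|\Pi p|^2+(X(z)\cdot p)^2$.

**Lemma A1.** *Under* (H$_B$) *there are smooth positive definite forms $Q^\pm(z,p)=p^{\mathsf T}Q^\pm(z)p$ such that*

$$\pm\mathsf HQ^\pm\ge c|p|^2-N .$$

*Proof.* In components,

$$\dot p_\theta=-\hat u_\perp\cdot p_r,\qquad\dot p_r=-\nabla_r(v\cdot p_r)-p_\theta\nabla\Omega .$$

Suppose that $N$ vanishes for all time along a solution with $p\ne0$.

If $B=r$, then $p_r\equiv0$ and $p_\theta\ne0$. It follows that $\nabla\Omega\equiv0$ and $\Omega\equiv0$ along the trajectory.

If $B=\theta$, then $p_\theta\equiv0$, so $p_r$ is a non-zero multiple of $\hat u$. The equation $X\cdot p=0$ gives $1+\hat u\cdot v=0$. The $\hat u_\perp$ component of the equation for $p_r$ gives $\Omega+\hat u\cdot(\hat u_\perp\cdot\nabla)v=0$.

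Both cases contradict (H$_B$). By compactness, $N$ cannot vanish along arbitrarily long pieces of non-zero solutions either. Hence, for some $T$,

$$
\int_0^TN(z_{\pm t},p_{\pm t})\,dt\ge c|p_0|^2. \tag{A1}
$$

Define $Q^\pm=\int_0^T(1-t/T)\,N(z_{\pm t},p_{\pm t})\,dt$. These forms are positive definite, and integration by parts gives $\pm\mathsf HQ^\pm=T^{-1}\int_0^TN(z_{\pm t},p_{\pm t})\,dt-N$. ∎

### A.2. The control problem

**Lemma A2.** *Let $V$ be smooth with $|V|+|\nabla V|\le\epsilon$. There are a constant $G$ and a smooth function $f$, with $|G|\le\epsilon$ and $|\nabla f|\le\delta$, such that*

$$
X\cdot\nabla f+\nu\mathcal Af-|\Pi\nabla f|^2+V=G. \tag{A2}
$$

*Put $b=-2\Pi\nabla f$, and let $P$ be the stationary density of $\mathcal L=(X+b)\cdot\nabla+\nu\mathcal A$. Then*

$$
G=\big\langle\tfrac14|b|^2+V\big\rangle_P,\qquad 
\nu\langle|\nabla b|^2\rangle_P\le C\big\langle|b|^2+V^2+|\nabla V|^2\big\rangle_P. \tag{A3}
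$$

*Proof.* We first consider any smooth solution with $|\nabla f|\le1$. Evaluating (A2) at the extrema of $f$ gives $|G|\le\epsilon$. Write

$$p=\nabla f,\qquad q=p^{\mathsf T}Q^+p,\qquad h^2=\sum_ia_i|\partial_ip|^2 .$$

Differentiating (A2) gives $\mathcal Lp=-X'^{\mathsf T}p-\nabla V$. Therefore

$$
\begin{aligned}
\mathcal Lq={}&\mathsf HQ^+(z,p)+p^{\mathsf T}(b\cdot\nabla Q^++\nu\mathcal AQ^+)p-2p^{\mathsf T}Q^+\nabla V\\
&+2\nu\sum_ia_i\,\partial_ip^{\mathsf T}\big[Q^+\partial_ip+2(\partial_iQ^+)p\big].
\end{aligned}
$$

Solving (A2) for $X\cdot p$ shows that $N\le C[\,|\Pi p|^2+(G-V)^2+\nu^2h^2]$. We also have $|b||p|^2\le2|\Pi p||p|$. For small $\nu_0$, Lemma A1 and Young's inequality now give

$$
\mathcal Lq\ge c|p|^2+c\nu h^2-C_1\big[\,|\Pi p|^2+(G-V)^2+|\nabla V|^2\big]. \tag{A4}
$$

Since $\mathcal Lf=G-V-|\Pi p|^2$, we have $|p|^2\le C\epsilon$ at a maximum of $q-C_1f$. It follows that

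$$
\|\nabla f\|_\infty^2\le C(\epsilon+\operatorname{osc}f). \tag{A5}
$$

We claim that $\operatorname{osc}f\to0$ as $\epsilon\to0$, uniformly over these solutions and over $\nu$ and $\eta$. Take a sequence with $\epsilon_n\to0$ and $\int f_n=0$. Along a subsequence, $f_n$ converges uniformly to a Lipschitz function $f$, and $(\nu_n,\eta_n)$ converges in $[0,\nu_0]\times[0,1]$. Integrating (A2) over $M$ gives $\int|\Pi\nabla f_n|^2\le C\epsilon_n$. The limit thus satisfies, in distributions,

$$\Pi\nabla f=0,\qquad X\cdot\nabla f+\nu\mathcal Af=0 .$$

Testing against $f$ gives $\nu\sum_ia_i\int(\partial_if)^2=0$, so $X\cdot\nabla f=0$. Hence $f\circ\Phi_t=f$, and $p_t=\nabla f(\Phi_tz)$ solves the equation of A.1 for almost every $z$. Moreover, $N(z,\nabla f(z))=0$ almost everywhere. Fubini's theorem and (A1) force $\nabla f=0$, which proves the claim.

By (A5), we can therefore choose $\epsilon$ so that $|\nabla f|\le1$ implies $|\nabla f|\le\delta/2$.

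For existence, consider the set of $t\in[0,1]$ for which (A2), with potential $tV$, has a mean-zero solution with $|\nabla f|\le\delta$. This set contains $0$. It is closed by elliptic estimates at fixed $\nu,\eta>0$. It is open by the improved gradient bound and the implicit function theorem, because the linearisation $(\dot f,\dot G)\mapsto\mathcal L\dot f-\dot G$, with $\int\dot f=0$, is invertible between Hölder spaces. The set therefore contains $1$.

Finally, $\langle\mathcal Lf\rangle_P=0$ is the identity in (A3). Since $|b|\le2\delta$, it implies

$$
G^2\le\delta^2\langle|b|^2\rangle_P+2\langle V^2\rangle_P. \tag{A6}
$$

Averaging (A4) against $P$, and using (A6) and $|\nabla b|^2\le4h^2$, gives the inequality in (A3). ∎

### A.3. Fisher information in all directions

**Lemma A3.** *The density of Lemma A2 satisfies*

$$\nu^2F(P)\le C\big\langle|b|^2+\nu|\nabla b|^2\big\rangle_P .$$

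*Proof.* All averages are taken against $P$. Put $s=\nabla\ln P$ and $k^2=\sum_ia_i|\partial_is|^2$. Stationarity reads

$$
(X+b)\cdot s+\nabla\cdot b=\nu\sum_ia_i(\partial_is_i+s_i^2). \tag{A7}
$$

The identity $\langle\mathcal L\ln P\rangle=0$ gives $\nu\sum_ia_i\langle s_i^2\rangle=\langle b\cdot s\rangle$, so $\nu^2\langle|\Pi s|^2\rangle\le\langle|b|^2\rangle$. Integration by parts gives $\langle s_i^4\rangle=-3\langle s_i^2\partial_is_i\rangle$, so $\langle s_i^4\rangle\le9\langle(\partial_is_i)^2\rangle$. Using (A7) to bound $X\cdot s$, we obtain

$$
\langle N(z,s)\rangle\le C\big\langle\nu^{-2}|b|^2+|\nabla b|^2+\nu^2k^2\big\rangle. \tag{A8}
$$

Differentiating (A7) gives

$$\mathcal Ls=-X'^{\mathsf T}s+\sum_iP^{-1}\partial_i\big[P\,(2\nu a_i\partial_is-\nabla b_i)\big].$$

Insert this in $\langle\mathcal L(s^{\mathsf T}Q^-s)\rangle=0$ and integrate the last sum by parts. The terms $4\nu a_i\,\partial_is^{\mathsf T}(\partial_iQ^-)s$ cancel, leaving

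$$
\Big\langle-\mathsf HQ^-(z,s)+2\nu\sum_ia_i\,\partial_is^{\mathsf T}Q^-\partial_is\Big\rangle
=\Big\langle s^{\mathsf T}(b\cdot\nabla Q^-+\nu\mathcal AQ^-)s+2\sum_{i\in B}\partial_i(Q^-s)\cdot\nabla b_i\Big\rangle .
$$

By Lemma A1, and because $a_i=1$ on $B$,

$$c\langle|s|^2+\nu k^2\rangle\le\langle N\rangle+C(\delta+\nu)\langle|s|^2\rangle+C\big\langle(k+|s|)|\nabla b|\big\rangle .$$

For small $\delta$ and $\nu_0$, (A8) and Young's inequality yield $\langle|s|^2\rangle\le C\langle\nu^{-2}|b|^2+\nu^{-1}|\nabla b|^2\rangle$. ∎

### A.4. Comparison with control in all directions

Let $\mathcal K$ be the set of pairs $(V,\rho)$ of Lipschitz functions satisfying, almost everywhere,

$$|V|+|\nabla V|\le\rho\le\epsilon,\qquad|\nabla\rho|\le\epsilon .$$

**Lemma A4.** *Let $(V,\rho)\in\mathcal K$ be smooth, let $G$ be as in Lemma A2, and let $\mu$ and $E$ be as in Proposition 2. Then*

$$G\le\langle V\rangle_\mu+C\big(E+\langle\rho^2\rangle_\mu+G^2\big).$$

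*Proof.* Put $R=(Q^+)^{-1}$ and

$$g(z)=\max_{e\in\mathbb R^3}\big[f(z+e)-\tfrac12e^{\mathsf T}R(z)e\big].$$

At a maximiser, write $y=z+e$ and $p=\nabla f(y)$. Then $e=Q^+(z)p$, $|e|\le C|p|\le C\delta$ and $\nabla^2f(y)\le R(z)$.

Maximising over $y$ instead of $e$ shows that $g$ is locally a maximum of functions of $z$ with Hessians bounded by $C$. Thus $\nabla^2g\ge-C$ in distributions. In particular, $g$ is twice differentiable almost everywhere, and the singular part of $\mathcal Ag$ is non-negative.

Fix a point $z$ of twice differentiability. The function $z'\mapsto f(z'+e)-\frac12e^{\mathsf T}R(z')e$ touches $g$ from below at $z$. Using $\partial_iR=-R(\partial_iQ^+)R$, we get

$$\partial_ig=p_i+\tfrac12p^{\mathsf T}(\partial_iQ^+)p,\qquad\mathcal Ag\ge\mathcal Af(y)-C|p|^2 .$$

Set $\zeta=X(y)\cdot p$. Taylor expansion of $X$ and Lemma A1 give

$$
X\cdot\nabla g=\zeta+\tfrac12\mathsf HQ^+(z,p)+O(|p|^3)\ \ge\ \zeta-\zeta^2-|\Pi p|^2+c|p|^2-C|p|^3. \tag{A9}
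$$

It remains to control $\zeta^2$. Put $n=\nu\mathcal Af(y)$, so that (A2) at $y$ reads

$$
\zeta+n-|\Pi p|^2=G-V(y). \tag{A10}
$$

The two Hessian bounds give $n\le C_2\nu$ and $\nu\mathcal Ag\ge-C_2\nu$. With $t=\max\{0,-C_2\nu-n\}$, it follows that

$$\nu\mathcal Ag\ge n+t-C\nu|p|^2,\qquad|n|\le C_2\nu+t .$$

By (A10), we have $t\le|n|\le C\delta$ and

$$\zeta^2\le C\big(t^2+\nu^2+|p|^4+G^2+V(y)^2\big).$$

For small $\delta$, the term $t$ absorbs $Ct^2$. Adding the lower bound for $\nu\mathcal Ag$ to (A9) therefore gives

$$X\cdot\nabla g+\nu\mathcal Ag\ge G-V(y)+c|p|^2-C\big(\nu^2+G^2+V(y)^2\big).$$

The definition of $\mathcal K$ implies $|V(y)|\le\rho(z)+\epsilon|e|$ and $|V(y)-V(z)|\le(\rho(z)+\epsilon|e|)|e|$. Also, $|\nabla g|\le2|p|$. For small $\epsilon$ we conclude that, almost everywhere,

$$X\cdot\nabla g+\nu\mathcal Ag\ge G-V+c|\nabla g|^2-C(\nu^2+G^2+\rho^2).$$

Now average against $\mu$. Since the singular part of $\mathcal Ag$ is non-negative and $Y$ balances $\mu$, the average of the left side is at most $-\langle(Y+\nu a\nabla\ln\mu)\cdot\nabla g\rangle_\mu$. Young's inequality finishes the proof. ∎

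### A.5. Removing the potential

Let $\mathcal C$ be the convex set of pairs $(P,J)$ in which $P$ is a density, $J=\Pi J$ is smooth, and

$$X\cdot\nabla P+\nabla\cdot J=\nu\mathcal AP .$$

Each pair corresponds to the drift $b=J/P$. The functional $\mathcal E=\int|J|^2/P+\nu^2F(P)$ is convex on $\mathcal C$.

For a smooth $(V,\rho)\in\mathcal K$, take $P$ and $b$ from Lemma A2. For small $\delta$, (A3), (A6) and Lemma A4 give

$$\tfrac18\langle|b|^2\rangle_P+\langle V\rangle_P-\langle V\rangle_\mu\le C\big(E+\langle\rho^2\rangle_P+\langle\rho^2\rangle_\mu\big).$$

Lemma A3 and (A3) give $\mathcal E\le C\langle|b|^2+\rho^2\rangle_P$. For suitable constants, the function

$$\Psi=c\,\mathcal E+\langle V\rangle_P-\langle V\rangle_\mu-C_3\big(\langle\rho^2\rangle_P+\langle\rho^2\rangle_\mu\big)$$

therefore satisfies $\inf_{\mathcal C}\Psi\le C_3E$. This bound extends to all of $\mathcal K$, because mollification preserves $\mathcal K$ and $\Psi$ is continuous in $(V,\rho)$ in the uniform norm, uniformly over $\mathcal C$.

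The set $\mathcal K$ is convex and compact in that norm. The function $\Psi$ is continuous and concave on $\mathcal K$, and convex on $\mathcal C$. Under these hypotheses, Fan's minimax theorem [15] gives

$$\inf_{\mathcal C}\max_{\mathcal K}\Psi=\max_{\mathcal K}\inf_{\mathcal C}\Psi .$$

Since $E>0$, a single pair $(P,J)$ satisfies $\Psi\le2C_3E$ on all of $\mathcal K$. We test this inequality in three ways, with $L=2+\operatorname{diam}M$ and a sufficiently small constant $\kappa>0$.

1. The choice $V=\rho=0$ gives $\mathcal E\le CE$.
2. Let $\phi$ be 1-Lipschitz and vanish somewhere. Take $(V,\rho)=(\alpha\phi,L|\alpha|)$ with $\alpha=\kappa(\langle\phi\rangle_P-\langle\phi\rangle_\mu)$. This gives $(\langle\phi\rangle_P-\langle\phi\rangle_\mu)^2\le CE$.
3. For $K\ne M$, write $s_P=\sigma_K^2(P)$ and $s_\mu=\sigma_K^2(\mu)$. Take $(V,\rho)=(\alpha d_K^2,L|\alpha|d_K)$ with $\alpha=\kappa(s_P-s_\mu)/(s_P+s_\mu)$. This gives
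$$\big(\sigma_K(P)-\sigma_K(\mu)\big)^2\le\frac{(s_P-s_\mu)^2}{s_P+s_\mu}\le CE .$$

These three bounds prove Proposition 2. ∎

## Appendix B. Proof of Lemma 5

Constants in this appendix may depend on $K$ and $\varepsilon$. It suffices to prove the lemma with $\varepsilon$ replaced by a fixed multiple of itself.

### B.1. The lower bound

We first adapt the Bowen–Ruelle volume estimate [10] to perturbed maps. Choose $\tau\ge1$ so that, under $\Phi=\Phi_\tau$, the one-dimensional unstable bundle $E^u$ is expanded and strictly dominates the centre-stable bundle. Let $\psi$ be a continuous extension of $\ln|\Phi'|_{E^u}|$.

Near $K$ there is a thin continuous cone field around $E^u$ that is preserved by every map $C^1$-close to $\Phi$. Such a map stretches the vectors of the cone by at least $e^{\psi-\varepsilon}$. Call a curve *unstable* if it is tangent to the cones. Fix $\delta$ so small that $\psi$ varies by at most $\varepsilon$ over distances $2\delta$, and that unstable curves of length $O(\delta)$ are at most twice as long as their chords.

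By the variational principle [16], the pressure of $-\psi$ for $\Phi|_K$ is $-\tau\gamma_K$. We can therefore fix $k$ such that

$$\sum_{z\in S}\exp\Big(-\sum_{i<k}\psi(\Phi^iz)\Big)\le e^{k(\varepsilon-\tau\gamma_K)}$$

for every $S\subset K$ whose $k$-step orbit segments are $\delta/2$-separated.

Given a sequence of maps $C^1$-close to $\Phi$, say that a point *survives $n$ steps* if it and its first $n$ images lie within a distance $\varrho$ of $K$. Let $l_n$ be the supremum of the length of the surviving set, over all such sequences and all unstable curves of length at most $4\delta$.

On one such curve, choose a maximal family of $k$-step survivors with $\delta$-separated orbit segments. Every $k$-step survivor stays within $\delta$ of some member. By induction and the chord bound, the arc joining them has unstable images of length at most $2\delta$ during these steps. The survivors are thus covered by arcs, one per member, whose $k$th images are unstable curves of length at most $4\delta$.

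If $\varrho$ and the $C^1$ neighbourhood are small, each member is followed to within $\delta/4$ for $k$ steps by an orbit in $K$. Changing variables on the arcs gives $l_{n+k}\le e^{k(4\varepsilon-\tau\gamma_K)}l_n$. By Fubini's theorem, the $n$-step survivors have volume at most $Ce^{n(4\varepsilon-\tau\gamma_K)}$.

Now let $Z$ be the diffusion generated by $L_\nu$, and put

$$n=\lceil\varepsilon^{-1}\ln(1/\nu)\rceil,\qquad U=\beta\ln(1/\nu)\,d_K^2 .$$

Outside an event of probability smaller than any power of $\nu$, the additive noise moves by at most $\nu^{1/4}$ on each of the first $n$ intervals of length $\tau$. The corresponding solution maps are then $C^1$-close to $\Phi$. A path that fails to survive spends a time bounded below at distance at least $\varrho/2$ from $K$, so $e^{-\int U}\le\nu^{c\beta}$ on that path. For large $\beta$ we get

$$\int_M\mathbb E_z\,e^{-\int_0^{n\tau}U(Z_t)dt}\,dz\le Ce^{n(4\varepsilon-\tau\gamma_K)} .$$

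For a divergence-free drift, Nash's estimate [17] bounds the time-one transition density by $C\nu^{-3/2}\le Ce^{2\varepsilon n}$. Hence

$$\sup_z\mathbb E_z\,e^{-\int_0^{n\tau+1}U(Z_t)dt}\le Ce^{n(6\varepsilon-\tau\gamma_K)} .$$

For small $\nu$, the principal eigenvalue of $-L_\nu+U$ is therefore at least $\gamma_K-7\varepsilon$. The variational formula of Section 2.2 gives (i). ∎

### B.2. The upper bound

Choose an invariant measure $m$ on $K$ with $\lambda(m)-h(m)\le\gamma_K+\varepsilon$. Let $z_t$ be the stationary free trajectory with law $m$, and write $A=X'(z_t)$.

For $\kappa>0$, consider minimising $\int_0^\infty(\frac14|u|^2+\kappa^2|e|^2)\,dt$ subject to $\dot e=Ae+u$. By linear-quadratic theory [18], the minimum is $e_0^{\mathsf T}R(z_0)e_0$, where $R$ is bounded, uniformly positive, and solves

$$\dot R+A^{\mathsf T}R+RA-4R^2+\kappa^2=0$$

along trajectories. Moreover, $A-4R$ is uniformly exponentially stable.

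For a solution of $\dot e=(A-4R)e$, the pair $(e,p)=(e,Re/\kappa)$ solves

$$\dot e=Ae-4\kappa p,\qquad\dot p=-\kappa e-A^{\mathsf T}p .$$

Since $\operatorname{tr}A=0$, the mean Lyapunov exponents on this invariant subspace sum to $-4\langle\operatorname{tr}R\rangle_m$. The full system is trace-free, so its mean positive exponents sum to at least $4\langle\operatorname{tr}R\rangle_m$. That sum is upper semicontinuous in $\kappa$, being an infimum over time of averaged logarithmic norms on the exterior algebra. At $\kappa=0$ it equals $2\lambda(m)$. We may thus fix $\kappa$ with $2\langle\operatorname{tr}R\rangle_m\le\lambda(m)+\varepsilon$.

Let $e_t$ be the stationary solution of $de=(A-4R)e\,dt+\sqrt2\,dW$, and put $Z_t=z_t+\sqrt\nu\,e_t$. Given $z_0$, the variable $e_t$ is Gaussian with covariance bounded above and below. The law $\mu$ of $Z_t$ is therefore a density with $\sigma_K^2(\mu)\le C\nu$. The drift of $Z$ is $X(Z)+u$, where $u=-4\sqrt\nu\,Re+O(\nu|e|^2)$. Itô's formula for $e^{\mathsf T}Re$ gives $4\,\mathbb E|Re|^2\le2\langle\operatorname{tr}R\rangle_m$, and so

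$$\frac{\mathbb E|u|^2}{4\nu}\le\lambda(m)+\varepsilon+o(1).$$

Let $\mathcal H_T$ be the relative entropy of $Z_{[0,T]}$ with respect to the $L_\nu$ diffusion started from the uniform law. Under that diffusion, the variable

$$\exp\Big[g(Z_T)-g(Z_0)-\int_0^T(L_\nu g+\nu|\nabla g|^2)(Z_t)\,dt\Big]$$

has mean one. The entropy inequality and the stationarity of $Z$ give $T\mathcal I_\nu(\mu)\le\mathcal H_T$. Conditioning on $z_0$ and using Girsanov's formula gives

$$\mathcal H_T\le C_\nu+\frac{T\,\mathbb E|u|^2}{4\nu}-\mathrm{MI}(z_0;Z_{[0,T]}),$$

where MI denotes mutual information and $C_\nu$ is independent of $T$.

Choose a finite partition with $m$-null boundaries and entropy rate at least $h(m)-\varepsilon$ under $\Phi_1$. The probability that $z_0$ and $Z_0$ lie in different cells tends to zero with $\nu$. Fano's inequality, applied at each integer time, gives $\mathrm{MI}\ge T(h(m)-2\varepsilon)$ for small $\nu$ and every integer $T$. Letting $T\to\infty$ proves (ii). ∎
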